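# Sharp Minimax Risk for Heterogeneous Treatment Effects in Randomized Experiments Under Hölder Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the minimax risk of estimating the conditional average treatment effect (CATE) in a randomized experiment with Hölder response functions, allowing the effect to have its own smoothness. The result covers every dimension and all smoothness indices. The upper and lower bounds agree up to constants that do not depend on the two sample sizes, the noise level or the two Hölder radii. In dimension at least three, the unknown baseline costs as much as an additional noise variance $L^2m^{-2\alpha/d}$, where $m$ is the size of the larger arm. In dimensions one and two the cost can be smaller, and we find it exactly, including logarithmic factors. The bound is attained by a placebo-corrected Xlearner. We also find the risk when the response functions may depend on the realized assignment, and thereby make the comparison asked for by Gao and Han.

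**Keywords:** conditional average treatment effect; randomized experiment; minimax optimality; Hölder smoothness; unbalanced design

**MSC:** 62G08; 62C20

## 1. Introduction

The conditional average treatment effect describes how the benefit of an intervention changes with individual characteristics. It is the difference of two response functions, and it is often simpler than either. How much this simplicity helps depends on the sizes of the two arms, the roughness of the responses and the amount of noise.

Meta-learners estimate the CATE through a sequence of regressions. Examples are the Xlearner [1], the Rlearner [2] and the doubly robust learner [3]. For $m$ controls, $n$ treated units and uniform covariates in $[0,1]^d$, Ref. [1] found the minimax rate for Lipschitz responses. Zhao and Zhou [4] extended this result to $\alpha$-Hölder responses. They obtained the rate $m^{-2\alpha/(2\alpha+d)}+n^{-2\alpha/(2\alpha+d)}$, with an upper bound for $d>2$ and $1/2<\alpha<1$. Their bound does not use additional smoothness of the effect.

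Smoother effects have been studied mainly in observational models. Kennedy et al. [5] found pointwise rates, Liu and Neykov [6] found global rates, and Hou and Li [7] treated uniform and rough covariate densities. These results keep the noise scale, the Hölder radii and the overlap fixed. In that regime randomization makes the baseline irrelevant to the rate, since a known propensity score gives the ordinary regression rate for the effect [3]. They therefore do not determine what the baseline costs in an experiment.

The closest work is that of Gao and Han [8], who track the noise level. They obtain the minimax rate up to polylogarithmic factors, for equal arms and smoothness at most one. Their least favorable functions may depend on the realized covariates and assignments. They leave open both higher smoothness and the comparison with the risk without this conditioning.

We solve both problems for randomized experiments whose covariate density is bounded above and below. Suppose that $n\le m$, the responses have smoothness $\alpha$ and radius $L$, the effect has smoothness $\beta$ and radius $M$, and the noise variance is $\sigma^2$. Put
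$$\varrho_s(A,v)=A^2n^{-2s/d}+A^{\frac{2d}{2s+d}}\Big(\frac vn\Big)^{\frac{2s}{2s+d}}+\frac vn .$$
For $d\ge3$, we show that the minimax risk is of order
$$\min\big\{\varrho_\alpha(L,\sigma^2),\ \varrho_\beta(M,\ \sigma^2+L^2m^{-2\alpha/d})\big\},\tag{1}$$
uniformly in $(m,n,\sigma,L,M)$. The rate in [4] is the case $M=\infty$ with $\sigma>0$ and $L$ fixed. A single equation gives the answer in all dimensions, and a second gives the risk conditional on the assignment. For comparable arm sizes, the lower bound also holds for every covariate-dependent assignment rule.

Several ingredients come from earlier work. Favoring well-matched units is the idea of [8]. Combining a close pair with polynomial cancellation in a larger cell is due to Dobriban et al. [9], and is used for the CATE in [7]. Our placebo correction is a form of augmented weighting [3,10]. The term $L^2m^{-2\alpha/d}/n$ is analogous to the optimal Monte Carlo error [11], studied with control variates and noise in [12,13]. Cytrynbaum [14] proves lower bounds over assignment rules for a different quantity, the excess variance of average effect estimation. The main new ingredient here is a prior on the baseline, chosen independently of the design, under which we can bound sharply the cost of changing the baseline at one sample point only.

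Section 2 describes the model and the estimator. Section 3 states the two bounds, Section 4 evaluates them in special cases, and Section 5 concludes. All proofs are in Appendix A.

## 2. Methodology

### 2.1. Models and Assumptions

We observe $N=m+n$ units $(X_i,W_i,Y_i)$, where $W_i\in\{0,1\}$ and
$$Y_i=\mu_{W_i}(X_i)+e_i .$$
The CATE is $\tau=\mu_1-\mu_0$. We write $X=(X_i)_{i\le N}$ and $W=(W_i)_{i\le N}$. The model is symmetric in the arms, so we take $n\le m$.

For $s>0$, let $\mathcal H(s,A)$ be the class of functions on $[0,1]^d$ whose partial derivatives of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $A$. As in [4], lower-order derivatives are unrestricted.

**Assumption 1 (Randomization).** *The $X_i$ are i.i.d. with an unknown density $f$ on $[0,1]^d$ satisfying $\Lambda^{-1}\le f\le\Lambda$. The vector $W$ is independent of $X$ and uniform among vectors with $n$ ones.*

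**Assumption 2 (Errors).** *Given $(X,W)$, the errors are independent, with mean zero and variance at most $\sigma^2$, where $\sigma\ge0$.*

**Assumption 3 (Smoothness).** *We have $\mu_0,\mu_1\in\mathcal H(\alpha,L)$ and $\tau\in\mathcal H(\beta,M)$, where $\alpha,\beta,L>0$ and $0\le M\le\infty$. The value $M=\infty$ imposes no further condition on $\tau$.*

The model of [4] has $f\equiv1$, Gaussian errors, $\alpha\le1$ and $M=\infty$. With $\|\varphi\|^2=\int\varphi^2f$, we consider three risks:
$$R=\inf_{\hat\tau}\sup_f\sup_\mu\mathbb E\|\hat\tau-\tau\|^2,$$
$$R^X=\inf_{\hat\tau}\sup_f\mathbb E\sup_\mu\mathbb E\big[\|\hat\tau-\tau\|^2\mid X\big],\qquad
\bar R=\inf_{\hat\tau}\sup_f\mathbb E\sup_\mu\mathbb E\big[\|\hat\tau-\tau\|^2\mid X,W\big].$$
Here $\sup_\mu$ runs over all permitted response functions and error laws, and expectations of suprema are outer expectations.

The risk $R$ is the minimax expected mean squared error of [1,4]. In $R^X$, the least favorable functions may depend on the covariates. In $\bar R$, they may also depend on the assignment, as in [8]. Clearly $R\le R^X\le\bar R$.

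Throughout, $c$, $C$, $n_0$ and the constants in $\asymp$ depend only on $(d,\alpha,\beta,\Lambda)$, and we assume $n\ge n_0$. We put
$$\lambda=Lm^{-\alpha/d},\quad a=\alpha\wedge1,\quad q=\lfloor\alpha\rfloor,\quad k=\lceil\alpha\rceil-1,\quad \ell=\lceil\alpha\vee\beta\rceil-1,\quad r=\tbinom{k+d}{d}.$$
Let $\rho$ be the largest integer power of two that is at most $m^{-1/d}$.

### 2.2. Meta-Algorithms

The treated-arm branch of the Xlearner fits $\hat\mu_0$ on the controls and regresses the imputed effects $Y_i-\hat\mu_0(X_i)$ on the treated covariates. The error $\mu_0-\hat\mu_0$ enters this regression as a bias.

In an experiment, the same imputation can be applied to held-out controls, which we call placebo units. Their imputation errors have the same distribution as those of the treated units, but they carry no effect. Subtracting their contribution turns the bias into centered noise. The size of this noise varies with the local geometry, so we weight each unit accordingly.

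### 2.3. PXlearner

We call the resulting method the PXlearner, for placebo-corrected Xlearner. Partition $[0,1]^d$ into cells of side $\rho$. Within a cell, the baseline at one unit, the *probe*, is imputed from $r$ controls, the *anchors*. Rescale the cell to $[0,1]^d$, and let $u$ and $u_1,\dots,u_r$ be their positions. We define admissible configurations and their matching error $T$ in two cases.

* **Case I ($d\ge2$ or $\alpha<1$).** Fix closed balls $O_1,\dots,O_r\subset[0,1]^d$ such that interpolation of degree at most $k$ is uniquely solvable whenever $u_l\in O_l$ for all $l$. Small balls around an interior unisolvent set will do. The configuration is admissible if $u_l\in O_l$ for all $l$, and $T=|u-u_1|^a$.
* **Case II ($d=1$ and $\alpha\ge1$).** Put $\delta_l=u_l-u$. The configuration is admissible if $\delta_1>0$ and $\delta_{l+1}\ge2\delta_l$ for all $l<r$, and $T=\delta_1\cdots\delta_q$.

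For a target accuracy $\varepsilon>0$, define the weights
$$g_\varepsilon(t)=\frac{\varepsilon^2}{(\varepsilon\vee\sigma\vee\lambda t)^2},\qquad
\bar g_\varepsilon(t)=\frac{\varepsilon^2}{(\varepsilon\vee\sigma)^2}\,\mathbb I(\lambda t\le\varepsilon).$$

We also use a crude pilot estimator $\tilde\tau$. Let $s_0$ be a sufficiently large constant. For each of the first $s_0$ treated units, impute the baseline by least squares of degree $k$ on its $s_0$ nearest controls. Then let $\tilde\tau$ be the least squares polynomial of degree $\ell$ fitted to these $s_0$ imputed effects.

**Algorithm 1 (PXlearner).** The inputs are accuracies $\varepsilon_j$, dyadic bandwidths $h_j\in[\rho,1]$ and thresholds $t_j>0$, for $0\le j\le J$.

1. **Split.** Draw independent Poisson variables $N_1,N_2,N_3$ with means $n/4,n/4,m/4$. If $N_1>n$ or $N_2+N_3>m$, return $\tilde\tau$. Otherwise select at random $N_1$ treated probes, $N_2$ control probes, and $N_3$ further controls as anchors. Order the anchors at random.
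2. **Impute.** Retain a probe $i$ if its cell contains no other probe, contains exactly $r$ anchors, and has an admissible configuration. Let $T_i$ be its matching error. Let $\tilde D_i$ be $Y_i$ minus the value at $X_i$ of the polynomial of degree at most $k$ that interpolates the anchor outcomes.
3. **Refit.** Given $x$ and $j$, let $B$ be the dyadic cube of side $h_j$ containing $x$. Let $p(\cdot)$ be the vector of monomials of degree at most $\ell$ in the coordinates that rescale $B$ to $[0,1]^d$. Summing over retained probes in $B$, put
$$G_j=\sum_i g_{\varepsilon_j}(T_i)W_i\,p(X_i)p(X_i)^\top .$$
Accept level $j$ if $\operatorname{eig}_{\min}(G_j)\ge t_j$, and in that case put
$$\hat\tau_j(x)=p(x)^\top G_j^{-1}\sum_i g_{\varepsilon_j}(T_i)(2W_i-1)\,p(X_i)\tilde D_i.\tag{2}$$
4. **Return** $\hat\tau_j(x)$ for the first accepted level, or $\tilde\tau(x)$ if no level is accepted.

The *conditional version* replaces $g$ by $\bar g$, and replaces $2W_i-1$ in (2) by $W_i$.

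**Remark 1.** The Poisson split makes the cells independent. Averaging the output over the split gives a nonrandomized estimator and, by Jensen's inequality, increases none of the three risks.

## 3. Non-Asymptotic Properties

### 3.1. Fundamental Definitions and Results

**Definition 1.** For $t\ge1$ let $F(t)=\Psi(t)=1$. For $0<t<1$ let
$$F(t)=\begin{cases}t^{d/a}&\text{in Case I},\\[2pt] t\Big(1+\dfrac{\log(1/t)}{2\alpha}\Big)^{q-1}&\text{in Case II},\end{cases}
\qquad
\Psi(t)=\begin{cases}t^2&\text{if }d>2a,\\ t^2\log(e/t)&\text{if }d=2a,\\ F(t)&\text{if }d<2a.\end{cases}$$

The function $F(t)$ describes the fraction of units whose baseline can be imputed with bias at most $\lambda t$.

**Definition 2.** For $\varepsilon>0$ let
$$K(\varepsilon)=1\vee\min\big\{(L/\varepsilon)^{d/\alpha},(M/\varepsilon)^{d/\beta}\big\},$$
$$H(\varepsilon)=\frac{\varepsilon^2}{(\varepsilon\vee\sigma)^2}\,\Psi\Big(\frac{\varepsilon\vee\sigma}{\lambda}\Big),\qquad
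\bar H(\varepsilon)=\frac{\varepsilon^2}{(\varepsilon\vee\sigma)^2}\,F\Big(\frac\varepsilon\lambda\Big).$$
Define $\varepsilon_*$ and $\bar\varepsilon$ by
$$nH(\varepsilon_*)=K(\varepsilon_*),\qquad n\bar H(\bar\varepsilon)=K(\bar\varepsilon).\tag{3}$$

Here $K$ counts the parameters needed to describe $\tau$ to accuracy $\varepsilon$. The functions $H$ and $\bar H$ measure the information in one treated unit at that accuracy. Put $\nu=\min\{1/2,\ d/(\alpha\vee\beta)\}$.

**Lemma 1.** *The following statements hold, and remain true with $(\bar H,\bar\varepsilon,\bar g)$ in place of $(H,\varepsilon_*,g)$.*

*(i) We have $H\le1$, and $H(\varepsilon)=1$ exactly when $\varepsilon\ge\sigma\vee\lambda$. Equation (3) has a unique solution. For $A\ge1$,*
$$H(A\varepsilon)\ge1\wedge A^{1/2}H(\varepsilon),\qquad \frac{nH(A\varepsilon_*)}{K(A\varepsilon_*)}\ge n\wedge A^\nu.$$

*(ii) Let $T\ge0$ be a measurable function on a space with a finite measure $\pi$. If $\pi(T\le t)\le CF(t)$ for all $t>0$, then $\int g_\varepsilon(T)\,d\pi\le C'H(\varepsilon)$. If $\pi(T\le t)\ge cF(t)$ for all $t>0$, then $\int g_\varepsilon(T)\,d\pi\ge c'H(\varepsilon)$.*

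**Proof of Lemma 1.** See Appendix A.1. □

### 3.2. The Lower Bound in General

**Theorem 1 (Minimax Lower Bound).** *Already for $f\equiv1$ and independent $\mathcal N(0,\sigma^2)$ errors, the following bounds hold.*

*(a) $R\ge c\,\varepsilon_*^2$. If $m\le2n$, this remains true when the $n$ treated units are selected by an arbitrary randomized rule depending on $X$.*

*(b) $\bar R\ge c\,\bar\varepsilon^{\,2}$.*

**Proof of Theorem 1.** See Appendix A.2. □

### 3.3. The Convergence Rate of PXlearner

**Theorem 2.** *Suppose that Assumptions 1–3 hold. Run Algorithm 1 with*

1. *$J=\lceil\nu^{-1}\log_2n\rceil$ and $\varepsilon_j=2^j\varepsilon_*$;*
2. *$h_j$ the largest integer power of two that is at most $K(\varepsilon_j)^{-1/d}$;*
3. *$t_j=c_1nh_j^dH(\varepsilon_j)$, for a sufficiently small constant $c_1>0$.*

*Then*
$$\mathbb E\sup_\mu\mathbb E\big[\|\hat\tau-\tau\|^2\mid X\big]\le C\varepsilon_*^2 .$$
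*The conditional version, tuned with $(\bar H,\bar\varepsilon)$, satisfies*
$$\mathbb E\sup_\mu\mathbb E\big[\|\hat\tau-\tau\|^2\mid X,W\big]\le C\bar\varepsilon^{\,2}.$$
*Consequently, for every $d\ge1$ and $\alpha,\beta>0$,*
$$\boxed{R\asymp R^X\asymp\varepsilon_*^2,\qquad \bar R\asymp\bar\varepsilon^{\,2}}$$
*uniformly over $m\ge n\ge n_0$, $\sigma\ge0$, $L>0$ and $0\le M\le\infty$.*

**Proof of Theorem 2.** See Appendix A.3. □

Thus, letting the response functions depend on the covariates changes the risk by at most a constant factor. Moreover, when $m\le2n$, matched pairs, stratification and rerandomization improve the minimax risk of complete randomization by at most a constant factor.

## 4. Cases in Special Situations

The following corollaries solve (3) explicitly. They are proved in Appendix A.4.

**Corollary 1.** *If $d>2(\alpha\wedge1)$, then $R$ is of the order (1). If $M=\infty$, then $R\asymp\bar R\asymp\varrho_\alpha(L,\sigma^2)$ for all $d$ and $\alpha$.*

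The second statement removes the restrictions on $d$ and $\alpha$ in [4]. It also shows that the term $L^2n^{-2\alpha/d}$ is unavoidable. The bound in Theorem 2 of [4] vanishes as $\sigma\to0$, so its constant cannot be uniform in $\sigma$.

Constant effects isolate the cost of the baseline.

**Corollary 2.** *Let $\sigma=0$, $\beta=1$ and $M=0$. The risks have the following orders.*

| Range | $R/\lambda^2$ | $\bar R/\lambda^2$ |
|---|---|---|
| $d>2(\alpha\wedge1)$ | $n^{-1}$ | $n^{-2(\alpha\wedge1)/d}$ |
| $d=2,\ \alpha\ge1$, or $d=1,\ \alpha=1/2$ | $(n\log n)^{-1}$ | $n^{-1}$ |
| $d=1,\ 1/2<\alpha<1$ | $n^{-2\alpha}$ | $n^{-2\alpha}$ |
| $d=1,\ \alpha\ge1$ | $n^{-2}(\log n)^{2-2\lfloor\alpha\rfloor}$ | $n^{-2}(\log n)^{2-2\lfloor\alpha\rfloor}$ |

**Corollary 3.** *Let $L=M=1$, $\sigma\le1$ and $\alpha\le\beta$. If $d\ge2$ or $\alpha<2$, then*
$$\bar R^{1/2}\asymp n^{-\beta/d}+\Big(\frac{\sigma^2}n\Big)^{\frac1{2+d/\beta}}+\Big(\frac1{nm^{\alpha\vee1}}\Big)^{\frac1{d/a+d/\beta}}+\Big(\frac{\sigma^2}{nm^{\alpha\vee1}}\Big)^{\frac1{2+d/a+d/\beta}}.$$

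For $m=n$ and $\beta\le1$, this is the rate of [8] at a bounded density ratio, with no logarithmic gap. Ref. [8] uses $L_1$ loss and also permits vanishing densities and large density ratios, which we do not treat. For $m=n$ and $\sigma=1$, the exponent of the last term is the limit of the rough-design exponent in [7] as the propensity smoothness tends to zero.

Conditioning on the assignment can change the exponent. For example, take $m=n$, $d=10$, $\alpha=1/2$ and $\beta=L=M=1$.

* For $\sigma=1$, we obtain $R\asymp n^{-1/6}$ and $\bar R\asymp n^{-1/8}$.
* For $\sigma=0$, we obtain $R\asymp n^{-11/60}$ and $\bar R\asymp n^{-2/15}$.

In the second case, $R$ lies strictly between the conditional risk and the rate $n^{-1/5}$ for noiseless observations of $\tau$.

## 5. Conclusions

Equation (3) characterizes, up to constants, the minimax risk of CATE estimation in a randomized experiment over Hölder classes. Randomization converts imputation bias into variance, and Theorem 1 shows that this variance cannot be removed. In low dimensions, rare clusters of nearby units carry most of the information, which produces the additional rates in Corollary 2.

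The tuning uses $\alpha,\beta,L,M,\sigma$ and $\Lambda$, and we have not addressed adaptation. Algorithm 1 also discards many cells to keep the analysis simple, and we make no claim about its numerical performance.

## Appendix A

### Appendix A.1

**Proof of Lemma 1.** (i) On $(0,1)$, the derivatives of $\log F$ and $\log\Psi$ with respect to $\log t$ are at least $1/2$. The same therefore holds piecewise for $H$ and $\bar H$ on $(0,\sigma\vee\lambda)$. Both functions are continuous, tend to zero at zero, and equal one from $\sigma\vee\lambda$ on. This proves the assertions about $H$ alone.

The function $\Phi=nH/K$ is continuous and nondecreasing, and runs from $0$ to $n>1$. Also
$$K(A\varepsilon)\le1\vee A^{-d/(\alpha\vee\beta)}K(\varepsilon).$$
Suppose that $\Phi(\varepsilon)=1$. If $H(A\varepsilon)<1$ or $K(A\varepsilon)>1$, these inequalities give $\Phi(A\varepsilon)\ge A^\nu$. Otherwise $\Phi(A\varepsilon)=n$. This proves the growth bound and uniqueness. The argument for $\bar H$ is identical.

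(ii) The statements for $\bar g$ are immediate. For $g$, put $t=(\varepsilon\vee\sigma)/\lambda$. By Fubini's theorem,
$$\int g_\varepsilon(T)\,d\pi=\frac{\varepsilon^2}{(\varepsilon\vee\sigma)^2}\int_t^\infty\frac{2t^2}{v^3}\,\pi(T\le v)\,dv .$$
It suffices to show that $\int_t^\infty2t^2v^{-3}F(v)\,dv\asymp\Psi(t)$. For $t\ge1$, the integral is one. For $t<1$ in Case I, it equals
$$t^2+2t^2\int_t^1v^{d/a-3}\,dv\asymp\Psi(t).$$
In Case II it lies between $F(t)$ and $2F(t)$, because $F(v)$ is nondecreasing and $F(v)/v$ is nonincreasing. □

### Appendix A.2

In this subsection $f\equiv1$. We need two auxiliary results.

For $y_1,\dots,y_q$ in the unit ball of $\mathbb R^d$, consider the polynomials $P$ of degree at most $q$ that have coefficients in $[-1,1]$ and vanish at every $y_l$. Let $V(y_1,\dots,y_q)$ be the largest value of $P(0)$ among them. For $q=0$, put $V=1$.

**Lemma A1.** *If $\alpha\ge1$, then $\operatorname{Leb}\{V\le t\}\le CF(t)$ for all $t>0$.*

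**Proof of Lemma A1.** We may assume that $t<1$ and, by symmetry, that the numbers $\delta_l=|y_l|$ are increasing. The affine function $y\mapsto\delta_l-\langle y_l/\delta_l,y\rangle$ vanishes at $y_l$. Multiplying these functions gives
$$V\ge c\,\delta_1\cdots\delta_q .$$
For $d=1$, the claim follows from
$$\operatorname{Leb}\{\delta\in[0,1]^q:\delta_1\cdots\delta_q\le t\}=t\sum_{l=0}^{q-1}\frac{\log^l(1/t)}{l!}.\tag{A1}$$
For $d\ge2$ and $q=1$, it is immediate.

Now let $d\ge2$ and $q\ge2$, and let $\vartheta$ be the angle between $y_1$ and $y_2$. The distance from the origin to the line through these points is
$$\frac{\delta_1\delta_2\sin\vartheta}{|y_1-y_2|}\ge\frac{\delta_1\sin\vartheta}2 .$$
There is an affine function with unit gradient that vanishes on this line and whose value at zero is this distance. It may replace the first two factors in the product. Hence
$$V\ge c\,\delta_1(\delta_2\vee\sin\vartheta)\,\delta_3\cdots\delta_q\ge c\,\delta_1(\sin\vartheta)^{1/4}\delta_2^{3/4}\delta_3\cdots\delta_q .$$
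Use polar coordinates and integrate first over $\delta_1$. This gives
$$\operatorname{Leb}\{V\le t\}\le Ct^d\int_0^\pi(\sin\vartheta)^{3d/4-2}\,d\vartheta\int_{0<\delta_2\le\dots\le\delta_q\le1}\delta_2^{d/4-1}\prod_{l=3}^q\delta_l^{-1}\,d\delta .$$
The angular integral is finite for $d\ge2$, and the radial integral equals $(4/d)^{q-1}$. □

**Lemma A2.** *There is a nonrandom linear map $\xi\mapsto\mu_\xi$, from bounded countable arrays to functions on $[0,1]^d$, with the following properties.*

*(i) If $\|\xi\|_\infty\le1$, then $\mu_\xi\in\mathcal H(\alpha,L/2)$.*

*(ii) Almost surely there are numbers $Z_i>0$ and finitely supported arrays $v_i$, depending only on $X$, such that*
$$\mu_{v_i}(X_l)=\mathbb I(l=i),\qquad\|v_i\|_2\le\frac C{\lambda Z_i}\qquad(1\le i,l\le N).$$
*Each coordinate is nonzero in at most $q+1$ of the $v_i$.*

*(iii) $\mathbb P(Z_i\le t\mid X_i)\le CF(t)$ for all $t>0$.*

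**Proof of Lemma A2.** Put $\alpha'=\alpha$ if $\alpha<1$. Otherwise fix $\alpha'\in(\alpha,q+1)$. Let $\phi$ be a smooth function that equals one on $[-1/2,1/2]^d$ and is supported in $[-1,1]^d$. For a multi-index $\gamma$, put $\phi_\gamma(y)=\phi(y)y^\gamma$. With $b_j=2^{-j}\rho$ and a small constant $c_0$, define
$$\mu_\xi(x)=c_0\lambda\sum_{j\ge0}2^{-j\alpha'}\sum_{z\in\mathbb Z^d}\sum_{|\gamma|\le q}\xi_{jz\gamma}\,\phi_\gamma(x/b_j-z).$$

(i) The supports at each level have bounded overlap. Derivatives of a fixed order $s$ of level $j$ are therefore bounded by $Cc_0\lambda2^{-j\alpha'}b_j^{-s}$. Recall that $\lambda\asymp L\rho^\alpha$.

If $\alpha\ge1$, the series converges in $C^k$. Level $j$ belongs to $\mathcal H(\alpha,Cc_0L2^{-j(\alpha'-\alpha)})$, and these radii are summable. If $\alpha<1$, then
$$|\mu_\xi(x)-\mu_\xi(x')|\le Cc_0L\sum_jb_j^\alpha\min\{1,|x-x'|/b_j\}\le Cc_0L|x-x'|^\alpha .$$
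In both cases, (i) holds for small $c_0$.

(ii) Let $\Delta_i$ be the distance from $X_i$ to its $(q+1)$th nearest neighbor among all other units. List its $q$ nearest neighbors, in order of their indices, as $X_i+\Delta_iy_l$ for $1\le l\le q$. Set
$$Z_i=(1\wedge\Delta_i/\rho)^{\alpha'}\,V(y_1,\dots,y_q).$$
Let $P$ attain the maximum defining $V$. Take the smallest $j\ge0$ with $2\sqrt d\,b_j\le\Delta_i$, so that $b_j\asymp\rho\wedge\Delta_i$. Let $z$ be a lattice point nearest to $X_i/b_j$, and consider
$$x\longmapsto\phi(x/b_j-z)\,\frac{P((x-X_i)/\Delta_i)}{P(0)}.\tag{A2}$$
This function equals one at $X_i$. The first factor is supported within distance $\frac32\sqrt d\,b_j<\Delta_i$ of $X_i$, and the second vanishes at the $q$ nearest neighbors. Thus (A2) vanishes at every other sample point.

Since $b_j\le\Delta_i$, the polynomial $P((x-X_i)/\Delta_i)$ has bounded coefficients in the variable $x/b_j-z$. Hence (A2) equals $\mu_{v_i}$ for an array supported on the block $(j,z)$, with
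$$\|v_i\|_2\le\frac C{\lambda2^{-j\alpha'}P(0)}\le\frac C{\lambda Z_i}.$$
The support of the first factor contains at most $q+1$ sample points, and it contains every point that selects this block. This proves the multiplicity bound.

(iii) Since $N\rho^d\le2$, a union bound gives
$$\mathbb P(\Delta_i\le\rho v\mid X_i)\le Cv^{d(q+1)}.\tag{A3}$$
For $\alpha<1$ we have $q=0$, and (A3) is the claim.

Let $\alpha\ge1$. Given $(X_i,\Delta_i)$, the $q$ neighbors are independent and uniform on the intersection of the cube with the ball of radius $\Delta_i$ about $X_i$. This set has volume at least $(\Delta_i/\sqrt d)^d$. Thus $(y_1,\dots,y_q)$ has a bounded conditional density. Lemma A1 and the inequality $F(At)\le A^dF(t)$ for $A\ge1$ give
$$\mathbb P(Z_i\le t\mid X_i)\le CF(t)\,\mathbb E\big[(1\wedge\Delta_i/\rho)^{-d\alpha'}\mid X_i\big].$$
The expectation is bounded by (A3), because $\alpha'<q+1$. □

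**Proof of Theorem 1.** *Alternatives.* Let $\omega\in(0,1)$ be a small constant, and put $\varepsilon=\omega\varepsilon_*$.

If $K(\varepsilon_*)>1$, put $h=K(\varepsilon_*)^{-1/d}$ and partition $[0,1]^d$ into cubes $B$ of side $1/\lceil1/(\omega h)\rceil$. Let $\chi_B$ be the rescaling to $B$ of a fixed nonzero smooth function with values in $[0,1]$ and support in $(0,1)^d$. If $K(\varepsilon_*)=1$, use the single cube $B=[0,1]^d$ and $\chi_B\equiv1$.

In both cases,
$$\sum_B\|\chi_B\|^2\ge c,\qquad n|B|H(\varepsilon)\le\omega^{1/2}.\tag{A4}$$
In the first case, the second inequality follows from (3). In the second case, it follows from Lemma 1(i) and $H(\varepsilon_*)=1/n<1$.

For $\theta=(\theta_B)$ with entries in $\{0,1\}$, put
$$\tau_\theta=\eta\sum_B\theta_B\chi_B,\qquad\eta=c_2\varepsilon .$$
In the first case $\varepsilon_*\le Lh^\alpha\wedge Mh^\beta$, and in the second case $\tau_\theta$ is constant. Hence $\tau_\theta\in\mathcal H(\alpha,L/2)\cap\mathcal H(\beta,M)$ if $c_2\le1$ is small enough in terms of $\omega$.

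Suppose that, given $(X,W)$, each $\theta$ is assigned a law $P_\theta$ for the outcomes that is a mixture of permitted laws with effect $\tau_\theta$. Let $d_B$ be the largest total variation distance between two of these laws whose indices differ only at $B$. Assouad's reduction to testing in each cube [15] shows that every estimator has average conditional risk at least
$$\frac{\eta^2}8\sum_B\|\chi_B\|^2(1-d_B).\tag{A5}$$
By (A4), it suffices to construct such laws with
$$\mathbb E\,d_B^2\le Cn|B|H(\varepsilon),\tag{A6}$$
where $C$ does not depend on $\omega$ or $c_2$. We then choose $\omega$ so that $\mathbb E\,d_B\le1/2$.

*Part (a).* Draw the coordinates of $\xi$ independently from the density $\cos^2(\pi x/2)$ on $[-1,1]$, independently of $(X,W)$. Put $\mu_0=\mu_\xi$ and $\mu_1=\mu_\xi+\tau_\theta$. This prior does not depend on the design, and by Lemma A2(i) it is supported on the model.

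The square root of the density has a square-integrable weak derivative. A shift by $v$ therefore has squared Hellinger distance at most $Cv^2$ from the original density. For a Gaussian error, the corresponding bound is $Cv^2/\sigma^2$. Squared Hellinger distance is subadditive over products and dominates squared total variation up to a constant.

Changing $\theta_B$ from zero to one has the same effect on the outcomes as the following two shifts together:

* add $v=\eta\sum_{i:\,W_i=1,\ \lambda Z_i>\sigma}\chi_B(X_i)v_i$ to $\xi$;
* add $\eta\chi_B(X_i)$ to $e_i$ for each treated unit with $\lambda Z_i\le\sigma$.

The second shift is absent when $\sigma=0$. By Lemma A2(ii),
$$\|v\|_2^2\le C\sum_{i:\,W_i=1,\ X_i\in B,\ \lambda Z_i>\sigma}\frac{\eta^2}{(\lambda Z_i)^2}.$$
The data processing inequality now gives
$$d_B^2\le1\wedge C\sum_{i:\,W_i=1,\ X_i\in B}\frac{\varepsilon^2}{(\sigma\vee\lambda Z_i)^2}\le C\sum_{i:\,W_i=1,\ X_i\in B}g_\varepsilon(Z_i).\tag{A7}$$
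Lemmas A2(iii) and 1(ii) yield (A6).

The derivation of (A7) is valid for every $W$. For a covariate-dependent assignment, extend the last sum to all units in $B$. Since $N\le3n$ when $m\le2n$, we again obtain (A6).

*Part (b).* Construct the alternatives with $(\bar H,\bar\varepsilon)$. The baseline may now depend on $(X,W)$. Put
$$\xi(\theta)=-\sum_{i:\,W_i=1,\ \lambda Z_i>\varepsilon}\tau_\theta(X_i)v_i,\qquad\mu_0=\mu_{\xi(\theta)},\qquad\mu_1=\mu_0+\tau_\theta .$$
By Lemma A2(ii), $\|\xi(\theta)\|_\infty\le C\eta/\varepsilon\le1$ for small $c_2$. These functions are therefore permitted.

Every outcome has mean zero, except that a treated unit with $\lambda Z_i\le\varepsilon$ has mean $\tau_\theta(X_i)$. Let $n_B$ be the number of such units in $B$. If $n_B=0$, then $d_B=0$. Otherwise $d_B^2\le1\wedge(Cn_B\varepsilon^2/\sigma^2)$, read as $1$ when $\sigma=0$. Thus
$$d_B^2\le C\sum_{i:\,W_i=1,\ X_i\in B}\bar g_\varepsilon(Z_i).$$
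Lemmas A2(iii) and 1(ii) give (A6) with $\bar H$. Since (A5) bounds the conditional supremum from below, taking expectations completes the proof. □

### Appendix A.3

We first bound the imputation error and the risk of the pilot.

**Lemma A3.** *For an admissible configuration, the interpolation weights $w_1,\dots,w_r$ at $u$ satisfy*
$$\sum_l|w_l|\le C,\qquad\Big|\varphi(u)-\sum_lw_l\varphi(u_l)\Big|\le CT\quad\text{for all }\varphi\in\mathcal H(\alpha,1).$$
*For every $u$ and $t>0$, the admissible $(u_1,\dots,u_r)$ with $T\le t$ have Lebesgue measure at most $CF(t)$. There is a fixed cube $U\subset[0,1]^d$ such that this measure is at least $cF(t)$ for all $u\in U$.*

**Proof of Lemma A3.** *Case I.* By compactness, the Lagrange polynomials have bounded coefficients. Subtracting a Taylor polynomial of degree $k$ does not change the interpolation error. We may therefore assume that $\varphi$ is bounded by $C$ and is $a$-Hölder with constant $C$. Its interpolant has the same properties, and the two functions agree at $u_1$. This proves the error bound. The measure bounds are immediate for a closed cube $U$ in the interior of $O_1$.

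*Case II.* Here $r=k+1$ and $w_l=\prod_{i\ne l}\delta_i/(\delta_i-\delta_l)$. Each factor has absolute value at most two. By Newton's formula, the absolute interpolation error is
$$\delta_1\cdots\delta_{r-1}\,\big|\varphi[u_1,\dots,u_r]-\varphi[u,u_1,\dots,u_{r-1}]\big| .$$
Each divided difference is a value of $\varphi^{(k)}/k!$ on $[u,u_r]$. The error is thus at most $\delta_1\cdots\delta_k\,\delta_r^{\alpha-k}\le T$. The upper measure bound follows from (A1).

For the lower measure bound, let $U=[0,1/2]$ and first let $t$ be small. Choose
$$\delta_l\in\big[t^{2\cdot3^{-l}},\,t^{3^{-l}}\big]\quad(2\le l\le q),\qquad0<\delta_1\le\frac t{\delta_2\cdots\delta_q},$$
and also $\delta_r\in[1/4,1/2]$ if $r=q+1$. Since $\delta_2\cdots\delta_q\ge t^{1/3}$, we have $\delta_1\le t^{2/3}$. For $t$ below a constant, all these configurations are admissible and have $T\le t$. Their measure is at least
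$$\frac t4\prod_{l=2}^q3^{-l}\log(1/t)\ge cF(t).$$
Monotonicity gives the bound for larger $t$. □

**Lemma A4.** *For a sufficiently large constant $s_0$, there is a function $\Xi$ of $(X,W)$ with $\mathbb E\,\Xi^2\le C$ such that, for all $x$ and all permitted responses and error laws,*
$$\mathbb E\big[(\tilde\tau(x)-\tau(x))^2\mid X,W\big]\le\Xi\,\big(\sigma\vee\lambda\vee(L\wedge M)\big)^2 .$$

**Proof of Lemma A4.** Consider $s_0$ independent points of $[-1,1]^d$ with densities bounded by a constant. Let $\Gamma$ be the inverse of the smallest eigenvalue of their monomial Gram matrix of degree $k$ or $\ell$. We claim that $\mathbb E\,\Gamma^6\le C$ for large $s_0$.

Split the points into groups whose size is the number of monomials, ignoring any remainder. The smallest eigenvalue is at least a constant times the squared Vandermonde determinant of each group. For a fixed nonzero polynomial $P$ on a bounded box, there are $C',c'>0$ such that $\operatorname{Leb}\{|P|\le t\}\le C't^{c'}$ [16]. By independence of the groups, $\mathbb P(\Gamma>v)\le Cv^{-7}$ once $s_0$ is large. This proves the claim.

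Let $\Gamma_0$ be this quantity for the $s_0$ treated units used by the pilot. For the $i$th of them, let $\Delta_i'$ be the distance to its $(s_0+1)$th nearest control. Center its $s_0$ nearest controls at that unit and rescale them by $\Delta_i'$. Given the center and $\Delta_i'$, they are independent with bounded densities, as in Lemma A2(iii). Let $\Gamma_i$ be their inverse smallest eigenvalue. Then $\mathbb E\,\Gamma_i^6\le C$ for $0\le i\le s_0$. A binomial tail bound also gives
$$\mathbb P(m^{1/d}\Delta_i'>v)\le Ce^{-cv^d}.$$

Least squares reproduces polynomials, and its prediction weights have squared norm at most $C\Gamma_i$. The function $\tau$ is uniformly within $C(L\wedge M)$ of a polynomial of degree at most $\ell$. Taylor's theorem and the Cauchy–Schwarz inequality therefore bound the conditional risk by
$$C\Gamma_0\Big[(L\wedge M)^2+\sigma^2+\sum_{i=1}^{s_0}\Gamma_i\big(\sigma^2+\lambda^2(m^{1/d}\Delta_i')^{2\alpha}\big)\Big].$$
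Hölder's inequality completes the proof. □

**Proof of Theorem 2.** *Step 1: Scales.* Put $\kappa_j=nh_j^dH(\varepsilon_j)$. Since $K(\varepsilon_j)\le K(\varepsilon_*)\le n\le m$, we have $h_j\ge\rho$. Lemma 1(i) gives $H(\varepsilon_J)=K(\varepsilon_J)=1$, and
$$\kappa_j\ge2^{\nu j-d}\quad(0\le j\le J),\qquad\kappa_J=n,\qquad\sigma\vee\lambda\vee(L\wedge M)\le\varepsilon_J.\tag{A8}$$
Moreover, $Lh_j^\alpha\wedge Mh_j^\beta\le\varepsilon_j$. On each cube of side $h_j$, the function $\tau$ is therefore within $C\varepsilon_j$ of a polynomial of degree at most $\ell$.

*Step 2: Representation of the split.* List the units in uniformly random order, and extend the list by fictitious units with independent covariates from $f$. Let the first $\mathrm{Poisson}(m/4)$ entries be anchors and the next $\mathrm{Poisson}(n/2)$ entries be probes, with independent counts. Decide the treatment of each probe by an independent fair coin.

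Let $E$ be the event that at most $n$ probes are treated and that the anchors and untreated probes number at most $m$. On $E$, no fictitious unit is used, and we complete the assignment by treating the required number of subsequent units in the list. Off $E$, draw $W$ afresh. By symmetry, this reproduces the joint law of $(X,W)$ and the split in Algorithm 1. Poisson tail bounds give $\mathbb P(E^c)\le Ce^{-cn}$.

Let $\mathcal G$ be generated by all covariates, the list and its two Poisson counts. Thus $X$ is $\mathcal G$-measurable. Given $\mathcal G$, the coin signs $S_i$ of the probes are independent and symmetric, and $S_i=2W_i-1$ on $E$. We define the retained probes and the matrices $G_j$ from the list and the coins, both on and off $E$.

The anchors and probes form independent Poisson processes, so different cells are independent. Since $m\rho^d\asymp1$ and $n\le m$, the event that a cell has exactly one probe and $r$ anchors has a density of order $n\rho^d$ in the rescaled positions $(u,u_1,\dots,u_r)$. This holds uniformly over the positions.

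*Step 3: Acceptance.* Fix $x$ and $j$. Write $g_i=g_{\varepsilon_j}(T_i)$ and $A_j=\sum_ig_i$, where the sum is over retained probes in $B$. Lemmas A3 and 1(ii) give $\mathbb EA_j\le C\kappa_j$. The contributions of the cells are independent and lie in $[0,1]$. Since $\kappa_j\ge2^{-d}$, it follows that
$$\mathbb E(1+A_j/\kappa_j)^4\le C.\tag{A9}$$

For a vector $\theta$, put $P=\theta^\top p$. Let $x_z$ run over the lower corners of the cells in $B$. The same two lemmas, with equivalence of norms on polynomials, give
$$\theta^\top(\mathbb EG_j)\theta\ge cn\rho^dH(\varepsilon_j)\sum_z\int_UP(x_z+\rho u)^2\,du\ge c'nH(\varepsilon_j)\int_BP^2\ge2c_1\kappa_j|\theta|^2$$
for a small constant $c_1$.

We use the matrix Chernoff inequality [17]. It states that if $G$ is a sum of independent positive semidefinite $s\times s$ matrices of norm at most $b$, and $v=\operatorname{eig}_{\min}(\mathbb EG)$, then
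$$\mathbb P\big(\operatorname{eig}_{\min}(G)\le v/2\big)\le se^{-v/(8b)}.$$
Let $E_j$ be the event that level $j$ is rejected. Applying the inequality to the contributions of the cells gives
$$\mathbb P(E_j)\le Ce^{-c\kappa_j}.\tag{A10}$$

*Step 4: Error at an accepted level.* On $E$, Lemma A3 gives
$$\tilde D_i=W_i\tau(X_i)+b_i+\zeta_i,\qquad|b_i|\le C\lambda T_i .$$
Here $b_i$ is the interpolation error of $\mu_0$, which is $\mathcal G$-measurable. Given $\mathcal G$, the coins and $W$, the variables $\zeta_i$ are independent and centered, with variance at most $C\sigma^2$.

Write $\tau=\theta^\top p+\operatorname{rem}$ on $B$, with $|\operatorname{rem}|\le C\varepsilon_j$. Since $S_iW_i=W_i$, Equation (2) gives
$$\hat\tau_j(x)-\tau(x)=-\operatorname{rem}(x)+p(x)^\top G_j^{-1}\sum_ig_i\,p(X_i)\big\{W_i\operatorname{rem}(X_i)+S_ib_i+S_i\zeta_i\big\}.$$
Put $Q_j=\sum_ig_iS_ib_i\,p(X_i)$, and note that $g_i\sigma^2\le\varepsilon_j^2$. On $E\cap E_j^c$, the mean squared error given $\mathcal G$, the coins and $W$ is at most
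$$\Upsilon_j=C\varepsilon_j^2(1+A_j/\kappa_j)^2+C|Q_j|^2/\kappa_j^2.\tag{A11}$$
We also have $g_ib_i^2\le C\varepsilon_j^2$. The fourth moment bound for sums with independent signs gives
$$\mathbb E[|Q_j|^4\mid\mathcal G]\le C\Big(\sum_ig_i^2b_i^2\Big)^2\le C\varepsilon_j^4A_j^2 .$$
Hence
$$\mathbb E[\Upsilon_j^2\mid\mathcal G]^{1/2}\le C\varepsilon_j^2(1+A_j/\kappa_j)^2.\tag{A12}$$

*Step 5: Summation over levels.* Let $E_{-1}$ be the whole sample space. Level $j$ is used only on $E\cap E_{j-1}\cap E_j^c$, and the pilot only on $E^c\cup E_J$. By (A12), Lemma A4, (A8) and the Cauchy–Schwarz inequality,
$$\mathbb E\big[(\hat\tau(x)-\tau(x))^2\mid\mathcal G\big]\le C\sum_{j=0}^J\varepsilon_j^2\Big(1+\frac{A_j}{\kappa_j}\Big)^2\mathbb P(E_{j-1}\mid\mathcal G)^{1/2}+\varepsilon_J^2\,\mathbb E\big[\Xi\,\mathbb I(E^c\cup E_J)\mid\mathcal G\big].$$
The right side does not depend on the response functions or the error law. By Cauchy–Schwarz and (A8)–(A10), its expectation is at most
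$$C\varepsilon_*^2\Big(1+\sum_{j\ge1}4^je^{-c2^{\nu j}}+n^{2/\nu}e^{-cn}\Big)\le C\varepsilon_*^2 .$$
Condition on $X$, integrate against $f(x)\,dx$, and take the supremum over $\mu$ followed by the expectation. This proves the first bound.

*Step 6: The conditional version.* Steps 1–3 are unchanged with $(\bar g,\bar H,\bar\varepsilon)$. The bound (A11) holds with $Q_j=\sum_i\bar g_iW_ib_i\,p(X_i)$. Whenever $\bar g_i>0$, we have $|b_i|\le C\varepsilon_j$, so $|Q_j|\le C\varepsilon_jA_j$. The mean squared error given $\mathcal G$, the coins and $W$ is thus at most
$$C\sum_{j=0}^J\varepsilon_j^2(1+A_j/\kappa_j)^2\,\mathbb I(E_{j-1})+\varepsilon_J^2\,\Xi\,\mathbb I(E^c\cup E_J).$$
This bound does not depend on the response functions or the error law. As in Step 5, its expectation is at most $C\bar\varepsilon^{\,2}$, which proves the second bound. The final assertion follows from Theorem 1 and $R\le R^X$. □

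### Appendix A.4

**Proof of Corollary 1.** The number $\varepsilon_*$ is the smallest $\varepsilon$ that satisfies at least one of
$$nH(\varepsilon)\ge1\vee(L/\varepsilon)^{d/\alpha},\qquad nH(\varepsilon)\ge1\vee(M/\varepsilon)^{d/\beta}.$$
The first inequality forces $\varepsilon\ge Ln^{-\alpha/d}\ge\lambda$, as it does with any function bounded by one in place of $H$. In that range, $H=\bar H=1\wedge(\varepsilon^2/\sigma^2)$. If $d>2a$, then $H(\varepsilon)=1\wedge\big(\varepsilon^2/(\sigma\vee\lambda)^2\big)$ for all $\varepsilon$. Finally, the inequality
$$n\big(1\wedge\varepsilon^2/v\big)\ge1\vee(A/\varepsilon)^{d/s}$$
holds exactly when $\varepsilon^2$ is at least each of the three terms of $\varrho_s(A,v)$. □

**Proof of Corollary 2.** Here $K\equiv1$, so (3) becomes $\Psi(\varepsilon_*/\lambda)=F(\bar\varepsilon/\lambda)=1/n$. Inverting the functions in Definition 1 gives the table. □

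**Proof of Corollary 3.** We have $\bar\varepsilon\le1$. For $\varepsilon\le1$,
$$K(\varepsilon)=\varepsilon^{-d/\beta},\qquad\bar H(\varepsilon)=\big(1\wedge\varepsilon^2/\sigma^2\big)\big(1\wedge m^{\alpha\vee1}\varepsilon^{d/a}\big).$$
Thus $\bar H$ is a minimum of four monomials. Solving $n\bar H\ge K$ for each of them gives the four terms. □
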